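# Faster Global Alignment Kernels: A Cube-Root Dependence on the Window

Claude

*Autonomous unpublished manuscript*

## Abstract

Cuturi (2011) proved that a Global Alignment kernel with a position kernel of order $T$ costs $O(T)$ operations per time step. We show that positive definiteness makes most of these operations unnecessary. A deterministic pruned recursion evaluates the normalized triangular kernel to inverse polynomial precision with $\tilde O(T^{1/2})$ operations per time step, for arbitrary time series and any bounded nonnegative positive definite local kernel. On every input, this cost drops to $\tilde O(T^{1/3})$ on average over the scale of the local kernel. For arbitrary position kernels of order $T$ the exponents are $2/3$ and $1/2$. At high precision both averaged bounds are optimal, logarithms included, among algorithms that access the data through kernel evaluations.

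## 1. Introduction

Global Alignment (GA) kernels (Cuturi et al., 2007) compare two time series by summing over all the alignments considered in Dynamic Time Warping (DTW). They are used in kernel machines and, through their logarithm, as losses (Cuturi & Blondel, 2017; Blondel et al., 2021). Their main drawback is a quadratic cost. Cuturi (2011, Theorem 1) reduced it to $O(NT)$ for series of length $N$, while keeping positive definiteness, by using a position kernel that vanishes at lags $T$ and beyond. In his experiments $T$ is a quarter or a half of the median length, so the cost remains quadratic.

We know of no better bound for these kernels. Later speed-ups change the kernel, by restricting the alignments (Marteau & Gibet, 2015) or by comparing with random series (Wu et al., 2018). DTW itself can be approximated faster on well-behaved curves (Agarwal et al., 2016) and computed faster when the distance is small (Kuszmaul, 2019). In the latter regime, Boneh et al. (2026) show that Kuszmaul's bound is conditionally near-optimal. These results concern one best alignment and do not control the sum over all of them.

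This paper keeps Cuturi's kernels unchanged and evaluates their normalized version, the one used in his experiments, to a prescribed precision $\varepsilon$. Table 1 summarizes the results. For the triangular kernel with $T$ proportional to $N$, the quadratic cost becomes $\tilde O(N^{3/2})$ at every scale and $\tilde O(N^{4/3})$ at most scales.

| Position kernel | Cuturi (2011), exact | Every scale $s$ | Average over $s$ |
|---|---|---|---|
| Triangular | $O(NT)$ | $O(NT^{1/2}\Lambda^{1/2})$ | $\Theta(NT^{1/3}\Lambda^{2/3})$ |
| Arbitrary, of order $T$ | $O(NT)$ | $O(NT^{2/3}\Lambda^{1/3})$ | $\Theta(NT^{1/2}\Lambda^{1/2})$ |

*Table 1.* Worst-case cost of one normalized evaluation, for $\Lambda=\log(3N/\varepsilon)\le T$. The scale $s$ is defined in Equation (1). The lower bounds count kernel evaluations and assume $N\ge T$ and $\varepsilon\le N^{-6}$.

Section 2 reviews the kernels and their feature map. Section 3 shows that few pairs of prefixes of two series can be correlated. Section 4 turns this into an algorithm (Theorem 1) and proves a matching lower bound (Theorem 2). Section 5 discusses what remains open.

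## 2. Review of Triangular Global Alignment Kernels

### 2.1. Alignments and Position Kernels

Let $\mathbf x=(x_1,\dots,x_n)$ and $\mathbf y=(y_1,\dots,y_m)$ take values in a set $\mathcal X$, and let $N=\max(n,m)$. An alignment is a path of cells from $(1,1)$ to $(n,m)$ with steps $(1,0)$, $(0,1)$ and $(1,1)$.

Let $\kappa$ be a positive definite (p.d.) kernel on $\mathcal X$ with $0\le\kappa\le1$ and $\kappa(x,x)>0$. A *window of order $T$* is an even p.d. function $\omega:\mathbb Z\to[0,1]$ with $\omega(0)=1$ and $\omega(q)=0$ for $|q|\ge T$. The triangular window is $\omega(q)=(1-|q|/T)_+$. Throughout,

$$p=1\ \text{ for the triangular window},\qquad p=2\ \text{ for an arbitrary window}.$$

Given a *scale* $s\in(0,1)$, the cell $(i,j)$ has weight

$$K_{i,j}=\frac{\chi_{i,j}}{1-\chi_{i,j}},\qquad \chi_{i,j}=s\,\omega(i-j)\,\kappa(x_i,y_j).\tag{1}$$

The weight of a path is the product of the weights of its cells. The kernel $k(\mathbf x,\mathbf y)$ is the total weight of all alignments, and $\tilde k(\mathbf x,\mathbf y)=k(\mathbf x,\mathbf y)/\sqrt{k(\mathbf x,\mathbf x)k(\mathbf y,\mathbf y)}$. This is the construction of Cuturi (2011), with the amplitude of $\omega\kappa$ written separately as $s$. His triangular GA kernel has a Gaussian $\kappa$ and $s=1/2$. The following facts are known (Cuturi et al., 2007; Cuturi, 2011):

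1. $k$ is p.d.
2. $k(\mathbf x,\mathbf y)=0$ when $|n-m|>T$.
3. $k(\mathbf x,\mathbf y)=M_{n,m}$ can be computed in $O(T\min(n,m))$ operations from $M_{0,0}=1$, $M_{i,0}=M_{0,j}=0$ and
$$M_{i,j}=K_{i,j}(M_{i-1,j-1}+M_{i-1,j}+M_{i,j-1}),\qquad i,j\ge1.\tag{2}$$

The bound for $\tilde k$ is therefore $O(NT)$. We strengthen statement 2 in Section 3 and statement 3 in Section 4.

Superscripts $\mathbf x$ and $\mathbf y$ denote quantities computed for the pairs $(\mathbf x,\mathbf x)$ and $(\mathbf y,\mathbf y)$. The normalized kernel between two prefixes is

$$R_{i,j}=M_{i,j}\Big/\sqrt{M^{\mathbf x}_{i,i}M^{\mathbf y}_{j,j}}.$$

We fix $c\in(0,1)$ and evaluate kernels at scales $s\le c$. Implicit constants depend only on $c$, except in Section 4.3. Operations on real numbers and evaluations of $\kappa$ and $\omega$ have unit cost.

### 2.2. The Feature Map

The following expansion underlies the proof of positive definiteness by Cuturi et al. (2007). Let $\phi$ be a feature map, into a Hilbert space $\mathcal H$, of the kernel $s\,\omega\otimes\kappa$ on $\mathbb Z\times\mathcal X$. For a *block* $B=(u,v]=\{u+1,\dots,v\}$, set

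$$\Phi(\mathbf x_B)=\sum_{g_{u+1},\dots,g_v\ge1}\phi(u+1,x_{u+1})^{\otimes g_{u+1}}\otimes\dots\otimes\phi(v,x_v)^{\otimes g_v}\ \in\ \bigoplus_{L\ge0}\mathcal H^{\otimes L},$$

with $\Phi(\mathbf x_\emptyset)=1$. The series converges absolutely because $\|\phi\|^2\le s$. We write $\Phi_L$ for the component of degree $L$. For adjacent blocks, $\Phi(\mathbf x_{B\cup B'})=\Phi(\mathbf x_B)\otimes\Phi(\mathbf x_{B'})$. Moreover $\|U\otimes V\|=\|U\|\|V\|$ whenever $V$ has a single degree.

A pair of terms of equal degree in $\Phi(\mathbf x_B)$ and $\Phi(\mathbf y_{B'})$ describes a corner-to-corner path in $B\times B'$ in which each cell occurs one or more times. Since $\sum_{g\ge1}\chi^g=K$, the inner product $\langle\Phi(\mathbf x_B),\Phi(\mathbf y_{B'})\rangle$ is the total weight of the corner-to-corner paths.

**Walks.** We encode a term of degree $L$ in $\Phi(\mathbf x_{(0,i]})$ by the positions $a_0=i,a_1,\dots,a_{L-1}=1$ of its factors, read from right to left. We extend this sequence by $a_t=L-t$ for $t\ge L$ and call $a$ a *walk* of length $L(a)=L$. A walk decreases by 0 or 1 at each step. Write $e(a)$ for the corresponding term. For walks $a$ and $b$ of prefixes of $\mathbf x$ and $\mathbf y$,

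$$\langle e(a),e(b)\rangle=\mathbf 1_{L(a)=L(b)}\,s^{L(a)}\prod_{t<L(a)}\kappa(x_{a_t},y_{b_t})\prod_{t\ge0}\omega(a_t-b_t).\tag{3}$$

The factors with $t\ge L(a)=L(b)$ equal 1. For a set $\mathcal A$ of walks of a prefix, let $\Phi_{\mathcal A}=\sum_{a\in\mathcal A}e(a)$. Since (3) is nonnegative, $\|\Phi_{\mathcal A}\|$ is monotone in $\mathcal A$, and hence subadditive under unions.

## 3. On the Correlations between Prefixes

When $\kappa\equiv1$, the lag $i-j$ of an alignment is a random walk in a confining potential. Such walks are well understood: a linear potential of slope $1/T$ confines them to heights of order $T^{1/3}$ (Hryniv & Velenik, 2004). For general data, however, $\kappa$ may favor large lags by an exponential factor. We therefore argue in the feature space.

### 3.1. Prefixes of Different Lengths

Let $\gamma(d)=(1-d/T)_+$ if $p=1$, and $\gamma(d)=e^{-d^2/(2T^2)}$ if $p=2$. In both cases $\gamma(d)\le e^{-(d/T)^p/2}$.

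**Lemma 1.** *For every integer $d\ge1$ there are vectors $U_a$ ($a\ge d$) and $V_b$ ($b\le0$) in a Hilbert space such that*

$$\langle U_a,V_b\rangle=\omega(a-b),\quad|\langle U_a,U_{a'}\rangle|\le\gamma(d)\,\omega(a-a'),\quad|\langle V_b,V_{b'}\rangle|\le\gamma(d)\,\omega(b-b').$$

*Proof.* For the triangular window, let $U_a$ and $V_b$ be the restrictions to $[d,T)$ of $T^{-1/2}\mathbf 1_{[a,a+T)}$ and $T^{-1/2}\mathbf 1_{[b,b+T)}$. The two intervals can only meet inside $[d,T)$, which gives the identity. Furthermore

$$0\le\langle U_a,U_{a'}\rangle=\Big(1-\frac{\max(a,a')}T\Big)_+\le\Big(1-\frac dT-\frac{|a-a'|}T\Big)_+\le\gamma(d)\,\omega(a-a').$$

The same reasoning applies to $\langle V_b,V_{b'}\rangle=(1-d/T+\min(b,b')/T)_+$.

For an arbitrary window, write $\hat f(\xi)=\sum_uf(u)e^{\mathrm iu\xi}$. The trigonometric polynomial $\hat\omega$ is nonnegative and has degree less than $T$. By the Fejér–Riesz theorem, $\hat\omega=|\hat f|^2$ for a real $f$ supported on $T$ consecutive integers, which we place in $[-T/2,T/2]$.

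For a real function $g(u)=\sum_jc_je^{\mathrm i\pi ju/T}$, consider the submultiplicative norm $\|g\|=\sum_j|c_j|$. By the Cauchy–Schwarz inequality,

$$|\widehat{gf}(\xi)|^2\le\|g\|\sum_j|c_j|\,\hat\omega(\xi+\pi j/T)=\widehat{\omega\nu_g}(\xi),$$

where $\nu_g(q)=\|g\|\sum_j|c_j|\cos(\pi jq/T)$ satisfies $|\nu_g|\le\|g\|^2$.

As in Riesz's (1914) approach to Bernstein's inequality, we use the triangular wave

$$h(u)=\frac{4T}{\pi^2}\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2}\sin\frac{(2j+1)\pi u}T.$$

It equals $u$ on $[-T/2,T/2]$, and $\|h\|=T/2$. Put $\lambda=d/T^2$, $g_1=\cosh(\lambda h)$, $g_2=\sinh(\lambda h)$ and $\nu=\nu_{g_1}+\nu_{g_2}$. Then

$$|\nu|\le\cosh^2(\lambda T/2)+\sinh^2(\lambda T/2)=\cosh(\lambda T).$$

The Fourier series of $q\mapsto e^{\lambda q}\omega(q)$ is $(\widehat{g_1f}+\widehat{g_2f})\overline{(\widehat{g_1f}-\widehat{g_2f})}$. Its modulus is at most $|\widehat{g_1f}|^2+|\widehat{g_2f}|^2\le\widehat{\omega\nu}$.

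Consider the symmetric kernel on two copies of $\mathbb Z$ that equals $\omega\nu$ within each copy, and $e^{\lambda(a-b)}\omega(a-b)$ between $a$ in the first copy and $b$ in the second. By the last inequality and Parseval's identity, it is p.d. Let $U_a^\circ,V_b^\circ$ be its feature vectors, and set

$$U_a=e^{-\lambda(a-d/2)}U_a^\circ,\qquad V_b=e^{\lambda(b-d/2)}V_b^\circ.$$

The identity holds, and both inequalities hold with the factor $e^{-\lambda d}\cosh(\lambda T)\le e^{-d^2/(2T^2)}$. ■

We say that two sets of walks $\mathcal A,\mathcal B$ are *$d$-separated at time $t$* if $a_t-b_t\ge d$ for all $(a,b)\in\mathcal A\times\mathcal B$, or if $b_t-a_t\ge d$ for all such pairs.

**Lemma 2.** *Let $\mathcal A$ and $\mathcal B$ be sets of walks of a prefix of $\mathbf x$ and a prefix of $\mathbf y$. If they are $d_t$-separated at each time $t$ of a finite set $S$, for integers $d_t\ge1$, then*

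$$\langle\Phi_{\mathcal A},\Phi_{\mathcal B}\rangle\le\|\Phi_{\mathcal A}\|\,\|\Phi_{\mathcal B}\|\prod_{t\in S}\gamma(d_t).$$

*Proof.* Delete from (3) the factors $\omega(a_t-b_t)$ with $t\in S$. What remains is a nonnegative p.d. kernel on the walks of both prefixes; let $e_0$ be a feature map for it. For each $t\in S$, Lemma 1 gives, after a translation and possibly an exchange of roles, vectors $U^t_{a_t}$ and $V^t_{b_t}$. Set

$$U=\sum_{a\in\mathcal A}e_0(a)\otimes\bigotimes_{t\in S}U^t_{a_t},\qquad V=\sum_{b\in\mathcal B}e_0(b)\otimes\bigotimes_{t\in S}V^t_{b_t}.$$

Both series converge absolutely, and $\langle U,V\rangle=\langle\Phi_{\mathcal A},\Phi_{\mathcal B}\rangle$. A termwise comparison gives $\|U\|^2\le\|\Phi_{\mathcal A}\|^2\prod_t\gamma(d_t)$, and likewise for $V$. The Cauchy–Schwarz inequality concludes. ■

**Proposition 1.** *For all time series, with $d=|i-j|$,*

$$R_{i,j}\le\prod_{q=1}^d\gamma(q)\le\exp\Big(-\frac{d^{p+1}}{6T^p}\Big).$$

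*Proof.* Suppose $i\ge j$. All walks of the two prefixes satisfy $a_t\ge i-t$ and $b_t\le j$. Apply Lemma 2 with $d_t=d-t$ for $0\le t<d$. ■

The triangular kernel vanishes when the lengths differ by $T$. Its normalized version is thus already negligible when they differ by a large multiple of $\sqrt T$.

### 3.2. Near-Additivity over Blocks

To go below $\sqrt T$, we study the time a walk takes to cross a block. Write $\theta=\log s$ and define

$$F_B(\theta)=\log\|\Phi(\mathbf x_B)\|^2,\qquad P_B(L)=\|\Phi_L(\mathbf x_B)\|^2/\|\Phi(\mathbf x_B)\|^2.$$

Since $\|\Phi_L\|^2$ is proportional to $e^{\theta L}$, the function $F_B$ is convex on $\theta<0$, and

$$\sum_LP_B(L)e^{\lambda L}=e^{F_B(\theta+\lambda)-F_B(\theta)}\qquad(\theta+\lambda<0).\tag{4}$$

For adjacent blocks and any set $E$ of degrees, the triangle inequality gives

$$\Big\|\sum_{L\in E}\Phi(\mathbf x_B)\otimes\Phi_L(\mathbf x_{B'})\Big\|\le\|\Phi(\mathbf x_B)\|\,\|\Phi(\mathbf x_{B'})\|\sum_{L\in E}\sqrt{P_{B'}(L)}.\tag{5}$$

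This is an elementary analogue of Haagerup's (1979) inequality. Let $\alpha=\frac13\log(1/c)$, so that $s\le c$ means $\theta\le-3\alpha$.

**Lemma 3.** *There are constants $C_0,C_1\ge1$ such that $|B|\le F_B'(\theta)\le C_0|B|$ for $\theta\le-\alpha$. For adjacent blocks and $\theta\le-2\alpha$,*

$$0\le F_{B\cup B'}(\theta)-F_B(\theta)-F_{B'}(\theta)\le\log(C_1N).$$

*Proof.* Empty blocks are trivial. A cell of nonzero weight has $\partial_\theta\log K=1/(1-\chi)$, and an alignment of $\mathbf x_B$ with itself has between $|B|$ and $2|B|$ cells. This proves the first claim with $C_0=2/(1-e^{-\alpha})$.

Concatenating alignments gives the lower bound in the second claim. For the upper bound, (4) with $\lambda=\alpha$ gives $P_{B'}(L)\le e^{-\alpha(L-C_0N)}$. Using Cauchy–Schwarz for the terms with $L\le C_0N$,

$$\sum_L\sqrt{P_{B'}(L)}\le\sqrt{C_0N}+\frac1{1-e^{-\alpha/2}}\le\sqrt{C_1N}.$$

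Now apply (5) with all degrees. ■

### 3.3. Counting Correlated Prefixes

The next result counts the correlated pairs without locating them. Its last step borrows a standard device from statistical mechanics: the curvature of a convex free energy is small on average over its parameter (see, *e.g.*, Ghirlanda & Guerra, 1998).

**Proposition 2.** *Fix $\mathbf x,\mathbf y,\kappa,\omega$ and $H\ge\log(3N)$. Let $\theta$ be uniform on an interval of length $\eta\in(0,1]$ contained in $(-\infty,\log c]$. The expected number of cells with $R_{i,j}\ge e^{-H}$ is $O(NW)$, where*

$$W=(T^pH^2/\eta)^{1/(p+2)}.$$

*Proof.* At most $N\min(N,2T)$ cells have $R_{i,j}\neq0$, so we may assume $W\le\min(N,T)$. Then $W^{p+2}\ge W^pH^2$, so $W\ge H\ge1$. Set

$$\lambda=\alpha H/W\le\alpha,\qquad\ell=\lceil8H(T/W)^p\rceil,\qquad r=AW.$$

We have $\lambda r=\alpha AH$, $\lambda\ge\alpha/N$ and $e^H\ge3N$. The constant $A$ can therefore be chosen so that

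$$\lambda r\ge\log(C_1N),\qquad\frac{2Ne^{-\lambda r/2}}{1-e^{-\lambda/2}}\le\frac{e^{-H}}4.\tag{6}$$

The value of $\theta$ is fixed until Step 4.

**Step 1: regular walks.** For a block $B$, define

$$L_B^+=\frac{F_B(\theta+\lambda)-F_B(\theta)}\lambda,\qquad L_B^-=\frac{F_B(\theta)-F_B(\theta-\lambda)}\lambda,\qquad\Delta_B=L_B^+-L_B^-\ge0.$$

Lemma 3 and (6) give, for adjacent blocks,

$$|B|\le L_B^\pm\le C_0|B|,\qquad|L^\pm_{B\cup B'}-L^\pm_B-L^\pm_{B'}|\le r.\tag{7}$$

For a walk $a$ of $\mathbf x_{(0,i]}$, let $D_u=\#\{t:a_t>u\}$ be the time it spends in $(u,i]$. Call $a$ *regular* if

$$L^-_{(u,i]}-r\le D_u\le L^+_{(u,i]}+r\qquad\text{for all }0\le u<i.$$

By (4), $P_B(L)\le e^{-\lambda(L-L_B^+)}$ and $P_B(L)\le e^{-\lambda(L_B^--L)}$. By (5) and the lower bound in Lemma 3, the walks that violate the condition for a given $u$ therefore sum to a vector of norm at most

$$\frac{2e^{-\lambda r/2}}{1-e^{-\lambda/2}}\,\|\Phi(\mathbf x_{(0,i]})\|.$$

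Let $\mathcal A_i$ be the set of regular walks. Subadditivity and (6) give

$$\|\Phi(\mathbf x_{(0,i]})-\Phi_{\mathcal A_i}\|\le\tfrac14e^{-H}\|\Phi(\mathbf x_{(0,i]})\|.\tag{8}$$

In particular $\mathcal A_i$ is not empty.

**Step 2: a clock shared by all prefixes.** Let $\mu_v=L^-_{(0,v]}$ for $0\le v\le n$, and $\mu_v=v$ for $v<0$. By (7), for all $u\le v\le n$,

$$(v-u)-r\le\mu_v-\mu_u\le C_0(v-u)+r.\tag{9}$$

Let $\Delta_i=\Delta_{(\max(i-\ell,0),i]}$ and $\rho_i=W+\Delta_i$. For $\max(i-\ell,0)\le u\le i$, Equation (7) gives $\Delta_{(u,i]}\le\Delta_i+2r$ and $|L^-_{(u,i]}-(\mu_i-\mu_u)|\le r$. For such $u$, regular walks thus satisfy

$$|D_u-(\mu_i-\mu_u)|\le\Delta_i+4r=O(\rho_i).\tag{10}$$

We claim that for all $a\in\mathcal A_i$ and $0\le t<\ell$,

$$|\mu_{a_t}-(\mu_i-t)|=O(\rho_i).\tag{11}$$

If $t<L(a)$, then $v=a_t$ exceeds $\max(i-\ell,0)$ and $D_v\le t<D_{v-1}$. The claim follows from (10) at $v$ and $v-1$, together with $\mu_v-\mu_{v-1}\le C_0+r$. If $t\ge L(a)$, then $i\le L(a)<\ell$ and $\mu_{a_t}=L(a)-t=D_0-t$, so the claim is (10) at $u=0$.

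By (9) and (11), any two walks in $\mathcal A_i$ are within $O(\rho_i)$ of each other at every time $t<\ell$.

**Step 3: counting.** Define $\mathcal B_j,\mu'_j,\rho'_j$ in the same way for $\mathbf y$. Suppose $R_{i,j}\ge e^{-H}$. By (8) and monotonicity of the norms,

$$\langle\Phi_{\mathcal A_i},\Phi_{\mathcal B_j}\rangle\ge\tfrac12e^{-H}\|\Phi_{\mathcal A_i}\|\,\|\Phi_{\mathcal B_j}\|.$$

If the two sets were $\lceil W\rceil$-separated at $\ell/2$ or more times, Lemma 2 would bound their normalized inner product by $e^{-\ell(W/T)^p/4}\le e^{-2H}<\frac12e^{-H}$. Hence they are not $\lceil W\rceil$-separated at more than half of the times $t\in[0,\ell)$. At each such time, Step 2 gives

$$|a_t-b_t|=O(\rho_i+\rho'_j)\qquad\text{for all }a\in\mathcal A_i,\ b\in\mathcal B_j.\tag{12}$$

Fix $i$, and let $j,j'$ satisfy $R_{i,j},R_{i,j'}\ge e^{-H}$ and $\rho'_j,\rho'_{j'}\le\rho_i$. Some time $t<\ell$ satisfies (12) for both indices. For $b\in\mathcal B_j$ and $b'\in\mathcal B_{j'}$ we get $|b_t-b'_t|=O(\rho_i)$. Applying (9), then (11), then (9) again to $\mathbf y$ yields

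$$|\mu'_{b_t}-\mu'_{b'_t}|=O(\rho_i),\qquad|\mu'_j-\mu'_{j'}|=O(\rho_i),\qquad|j-j'|=O(\rho_i).$$

Row $i$ therefore has $O(\rho_i)$ cells with $R_{i,j}\ge e^{-H}$ and $\rho'_j\le\rho_i$. The cells with $\rho_i\le\rho'_j$ are counted by columns in the same way. The total is $O(\sum_i\rho_i+\sum_j\rho'_j)$.

**Step 4: averaging.** Let the interval be $[\theta_0,\theta_1]$. Since $L_B^-(\theta)=L_B^+(\theta-\lambda)$,

$$\int_{\theta_0}^{\theta_1}\Delta_B\,d\theta=\int_{\theta_1-\lambda}^{\theta_1}L_B^+\,d\theta-\int_{\theta_0-\lambda}^{\theta_0}L_B^+\,d\theta\le C_0\lambda|B|.$$

Thus $\mathbb E\Delta_i\le C_0\lambda\ell/\eta=O\big(H^2T^p/(\eta W^{p+1})\big)=O(W)$. Hence $\mathbb E\rho_i=O(W)$, and likewise $\mathbb E\rho'_j=O(W)$. ■

## 4. Pruned Global Alignment Kernels

Discarding small entries of a dynamic program is the idea of beam search (Lowerre, 1976). It usually carries no guarantee, since a path that starts badly may end well. For p.d. kernels, the Cauchy–Schwarz inequality bounds what any continuation can contribute.

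### 4.1. The Pruned Recursion

Let $\varepsilon\in(0,1]$ and $\delta=(1-c)\varepsilon/(4N^2)$. Given numbers $\sigma_i$ and $\sigma'_j$, define $\widehat M$ by the boundary values of (2) and

$$M^\circ_{i,j}=K_{i,j}(\widehat M_{i-1,j-1}+\widehat M_{i-1,j}+\widehat M_{i,j-1}),\qquad\widehat M_{i,j}=\begin{cases}M^\circ_{i,j}&\text{if }M^\circ_{i,j}\ge\delta\sqrt{\sigma_i\sigma'_j},\\0&\text{otherwise.}\end{cases}$$

The cell is *kept* in the first case and *dropped* in the second. The algorithm makes three passes.

1. Run the recursion on $(\mathbf x,\mathbf x)$, using $\sigma_i=s\,\kappa(x_i,x_i)\widehat M^{\mathbf x}_{i-1,i-1}$ on both sides. The array is symmetric, so it suffices to fill the cells $j\le i$ row by row. Each $\sigma_i$ is then known when needed.
2. Do the same on $(\mathbf y,\mathbf y)$, which defines $\sigma'_j$.
3. Run the recursion on $(\mathbf x,\mathbf y)$ with these $\sigma_i,\sigma'_j$, and return $\widehat M_{n,m}\big/\sqrt{\widehat M^{\mathbf x}_{n,n}\widehat M^{\mathbf y}_{m,m}}$.

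Only $(1,1)$ and the three successors of each kept cell need to be examined. If the kept cells of each row are stored in a sorted list, a pass costs $O(N)$ plus $O(1)$ per kept cell.

**Lemma 4.** *For all $n'\le n$ and $m'\le m$,*

$$0\le M_{n',m'}-\widehat M_{n',m'}\le\frac\varepsilon4\sqrt{M^{\mathbf x}_{n',n'}M^{\mathbf y}_{m',m'}}.$$

*Every kept cell satisfies $R_{i,j}\ge\frac34(1-\sqrt c)^2\delta$. Both statements also hold in the first two passes, with equal series.*

*Proof.* The entry $\widehat M_{i,j}$ is the weight of the paths to $(i,j)$ that use only kept cells. So $\widehat M\le M$ in every pass, and $\sigma_i\le K^{\mathbf x}_{i,i}M^{\mathbf x}_{i-1,i-1}\le M^{\mathbf x}_{i,i}$. Likewise $\sigma'_j\le M^{\mathbf y}_{j,j}$.

Let $J_{i,j}$ be the total weight of the paths from $(i,j)$ to $(n',m')$, omitting the factor $K_{i,j}$. Let $\Psi_i=\Phi(\mathbf x_{(i-1,n']})$ and $\Psi'_j=\Phi(\mathbf y_{(j-1,m']})$. Then $\langle\Psi_i,\Psi'_j\rangle=K_{i,j}J_{i,j}$, and splitting $J_{i,j}$ according to the first step gives

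$$(1+K_{i,j})J_{i,j}=\langle\Psi_i+\Psi_{i+1},\Psi'_j+\Psi'_{j+1}\rangle.$$

Define $J^{\mathbf x}$ and $J^{\mathbf y}$ similarly, with endpoints $(n',n')$ and $(m',m')$. Since $1\le1+K\le1/(1-c)$, Cauchy–Schwarz gives $J_{i,j}\le\sqrt{J^{\mathbf x}_{i,i}J^{\mathbf y}_{j,j}}/(1-c)$. Sorting the lost paths by their first dropped cell,

$$M_{n',m'}-\widehat M_{n',m'}=\sum_{\substack{(i,j)\text{ dropped}\\ i\le n',\,j\le m'}}M^\circ_{i,j}J_{i,j}\le\frac\delta{1-c}\sum_{i\le n',\,j\le m'}\sqrt{M^{\mathbf x}_{i,i}J^{\mathbf x}_{i,i}\,M^{\mathbf y}_{j,j}J^{\mathbf y}_{j,j}}.$$

The product $M^{\mathbf x}_{i,i}J^{\mathbf x}_{i,i}$ is the weight of the alignments through $(i,i)$, so it is at most $M^{\mathbf x}_{n',n'}$. The same holds for $\mathbf y$, which proves the first statement.

Applied to the first pass, that statement gives $\widehat M^{\mathbf x}_{i,i}\ge\frac34M^{\mathbf x}_{i,i}$. Taking norms in

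$$\Phi(\mathbf x_{(0,i]})=\big(\Phi(\mathbf x_{(0,i-1]})+\Phi(\mathbf x_{(0,i]})\big)\otimes\phi(i,x_i)$$

gives $(1-\sqrt c)^2M^{\mathbf x}_{i,i}\le s\,\kappa(x_i,x_i)M^{\mathbf x}_{i-1,i-1}$. Hence $\sigma_i\ge\frac34(1-\sqrt c)^2M^{\mathbf x}_{i,i}$, and similarly for $\sigma'_j$. A kept cell has $M_{i,j}\ge\delta\sqrt{\sigma_i\sigma'_j}$, so the second statement follows. ■

### 4.2. Complexity

**Theorem 1.** *Let $\kappa$ and $\omega$ be as in Section 2.1, let $\mathbf x,\mathbf y$ be any time series of length at most $N$, and let $\Lambda=\log(3N/\varepsilon)$. For every $s\le c$, the pruned recursion returns $\tilde k(\mathbf x,\mathbf y)$ with error at most $\varepsilon$. Furthermore:*

*(i) For every $s\le c$, the number of operations is*

$$O\Big(N\min\big\{T,\ (T^p\Lambda)^{1/(p+1)}\big\}\Big).$$

*(ii) If $\log s$ is uniform on an interval of length $\eta\in(0,1]$ contained in $(-\infty,\log c]$, the expected number of operations is*

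$$O\Big(N\min\big\{T,\ (T^p\Lambda^2/\eta)^{1/(p+2)}\big\}\Big).$$

*Proof.* By Lemma 4 the output lies between $\tilde k-\varepsilon/4$ and $\tilde k/(1-\varepsilon/4)$. Since $\tilde k\le1$, the error is at most $\varepsilon$.

Define $H$ by $e^{-H}=\frac34(1-\sqrt c)^2\delta$, so that $H\ge\log(3N)$ and $H=O(\Lambda)$. In each pass, every kept cell has $R_{i,j}\ge e^{-H}$. It thus satisfies $|i-j|<T$ and, by Proposition 1, $|i-j|\le(6T^pH)^{1/(p+1)}$. This proves (i). Applying Proposition 2 to each pass proves (ii). ■

**Remark 1 (Gram matrices).** Expected costs add over the pairs of a dataset. By Markov's inequality, for any dataset and 99% of the values of $\log s$ in the interval, the mean cost of an entry of the Gram matrix obeys the bound in (ii). All entries use the same $s$, so they approximate a single p.d. kernel.

**Remark 2 (relative error).** Suppose $k(\mathbf x,\mathbf y)>0$ and let $\zeta\in(0,1]$. In the spirit of Ukkonen's (1985) doubling, start from $\varepsilon=1/(3N)$ and square $\varepsilon$ until the output is at least $2\varepsilon/\zeta$. This happens at the latest when $\varepsilon\le\zeta\tilde k/3$, and it certifies that $\varepsilon\le\zeta\tilde k$. By Lemma 4, $\widehat M_{n,m}$ then approximates the unnormalized kernel with relative error at most $\zeta$. The second terms in the minima of Theorem 1 grow geometrically over the rounds, so they bound the total cost, with $\Lambda=\log(3N/(\zeta\tilde k))$.

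### 4.3. A Matching Lower Bound

For $p=1$ we use the triangular window. For $p=2$ we use the *sine window* $\omega(q)=\sum_uf(u)f(u-q)$, where $f$ is the unit vector proportional to $\sin(\pi u/(T+1))$ on $\{1,\dots,T\}$. It has $\omega(1)=\cos(\pi/(T+1))$, and the triangle inequality for translates of $f$ gives $1-\omega(q)\le q^2(1-\omega(1))$. Both windows therefore satisfy

$$1-\omega(q)\le5(|q|/T)^p.\tag{13}$$

In this section $s$ lies in a fixed compact subset of $(0,1)$, on which constants may depend. We assume $N\ge T\ge T_0$ for a large constant $T_0$, and $0<\varepsilon\le N^{-6}$. Set

$$W_*=\min\big\{T,\ (T^p\Lambda^2)^{1/(p+2)}\big\}.$$

**Lemma 5.** *Let $\kappa\equiv1$, and let $Z_v$ be the kernel between two series of length $v$, with $Z_0=1$. There is a set $E$ of $\Omega(NW_*)$ cells of the $N\times N$ grid such that the alignments through any one of them have total weight $\Omega(\varepsilon^{1/12}N^{-4}Z_N)$.*

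*Proof.* We use a blocking argument, as is usual for confined walks (Hryniv & Velenik, 2004). For a small constant $\beta>0$, put

$$h=\lfloor\beta^3\min\{T,\log(1/\varepsilon)\}\rfloor,\qquad b=\lfloor\beta(T/h)^{p/(p+2)}\rfloor.$$

For $T_0$ large we have $h,b\ge1$ and $hb=\Omega(W_*)$. Moreover

$$hb\le hb^2\le\beta^2T,\qquad b^2(hb/T)^p\le1.\tag{14}$$

The $O(\cdot)$ constants in the rest of this proof do not depend on $\beta$.

Let $K_0=s/(1-s)$, and let $z>0$ solve $K_0(2z+z^2)=1$. Consider a random path from $(1,1)$ whose steps $(1,0),(0,1),(1,1)$ have probabilities $K_0z,K_0z,K_0z^2$. Without the window, a path to $(v,v)$ has weight $K_0z^{-2(v-1)}$ times its probability. The window only lowers weights, so $Z_v\le K_0z^{-2(v-1)}$.

Divide the random path into stages, each ending when the lag $i-j$ has changed by $\pm b$. A stage has mean duration $b^2/(2K_0z)$. By symmetry and Markov's inequality, with probability at least $1/4$ it ends in a prescribed direction within $b^2/(K_0z)$ steps. So with probability at least $16^{-h}$, the path begins with $h$ such stages upward followed by $h$ downward. Stop it there and call it an *excursion*.

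An excursion has $O(hb^2)$ cells, visits all lags $1,\dots,hb$, and stays within $|i-j|\le2hb$. It ends at a cell $(v,v)$, with $v\le N/2$ if $\beta$ is small. By (13), the window multiplies the weight of each of its cells by

$$1-\frac{1-\omega}{1-s\omega}\ge\exp\big(-O((hb/T)^p)\big).$$

By (14), the product of these factors is at least $e^{-O(h)}$.

Fix a lag $q\in\{1,\dots,hb\}$. By pigeonhole, there are an endpoint $(v,v)$ and a cell $(i,i-q)$ such that the excursions using both have probability at least $16^{-h}N^{-2}$. Their weight is at least $e^{-O(h)}N^{-2}Z_v$, which exceeds $\varepsilon^{1/12}N^{-2}Z_v$ if $\beta$ is small.

For $0\le u\le N-v$, translate these excursions by $(u,u)$ and complete them with arbitrary alignments of the two remaining blocks. The alignments through $(u+i,u+i-q)$ then have weight at least

$$\varepsilon^{1/12}N^{-2}Z_uZ_vZ_{N-u-v}\ge\varepsilon^{1/12}N^{-2}(C_1N)^{-2}Z_N,$$

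by Lemma 3. This gives at least $N/2$ cells on each of the $hb$ lags. ■

**Theorem 2.** *Under the assumptions of this section, consider a randomized algorithm that accesses two series of length $N$ only by evaluating $\kappa$ on pairs of their points. Suppose that on every input it returns $\tilde k$ within $\varepsilon$ with probability at least $2/3$. Then on one input, which does not depend on $s$, it makes $\Omega(NW_*)$ evaluations in expectation. This holds even if $\kappa$ is the Gaussian kernel on $\mathbb R^{2N}$.*

*Proof.* Place the $2N$ points at distinct vertices of a regular simplex, scaled so that $\kappa=1-1/N$ between distinct vertices. Compared with $\kappa\equiv1$, each cell weight for $(\mathbf x,\mathbf y)$ is multiplied by a factor between $1-1/((1-s)N)$ and $1-1/N$. Every alignment thus retains a constant fraction of its weight. The two self-kernels are at most $Z_N$.

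For $(i,j)\in E$, form a second input by moving $y_j$ to $x_i$. The only value of $\kappa$ that changes is $\kappa(x_i,y_j)$. The self-kernels are unchanged, and $K_{i,j}$ is multiplied by at least $1+1/N$. By Lemma 5, $\tilde k$ increases by

$$\Omega(\varepsilon^{1/12}N^{-5})=\Omega(\varepsilon^{11/12}),$$

which exceeds $2\varepsilon$ if $T_0$ is large.

Run the algorithm on both inputs with the same random choices. Unless it evaluates $\kappa(x_i,y_j)$ on the first input, the two outputs agree and one of them is wrong. It therefore makes this evaluation with probability at least $1/3$. Summing over $E$ concludes the proof. ■

## 5. Discussion

Theorem 2 matches Theorem 1(ii) up to a constant factor when $\eta$ is constant, for instance when $\log s$ is uniform on $[\log\frac14,\log\frac12]$. It also gives $\Omega(NT)$ once $\log(1/\varepsilon)\ge T$. Cuturi's bound is thus optimal for exact evaluation in this model, and some tolerance is necessary to improve on it.

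At a prescribed scale such as $s=1/2$, the optimal exponent of $T$ for the triangular window lies between $1/3$ and $1/2$, and we have not determined it. Only Step 4 of Proposition 2 uses averaging, so a bound $F_B''=O(|B|)$ at every scale would give $1/3$. The lower bound does not cover coarse precision or algorithms that exploit the coordinates of the data. Our results are operation counts, and we report no experiments.

## References

Agarwal, P.K., Fox, K., Pan, J., and Ying, R. Approximating dynamic time warping and edit distance for a pair of point sequences. In *SoCG*, 2016.

Blondel, M., Mensch, A., and Vert, J.-P. Differentiable divergences between time series. In *AISTATS*, 2021.

Boneh, I., Golan, S., and Kociumaka, T. Dynamic time warping in the low-distance regime. arXiv:2609.40249, 2026.

Cuturi, M. Fast global alignment kernels. In *ICML*, pp. 929–936, 2011.

Cuturi, M. and Blondel, M. Soft-DTW: a differentiable loss function for time-series. In *ICML*, 2017.

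Cuturi, M., Vert, J.-P., Birkenes, Ø., and Matsui, T. A kernel for time series based on global alignments. In *ICASSP*, 2007.

Ghirlanda, S. and Guerra, F. General properties of overlap probability distributions in disordered spin systems. *J. Phys. A*, 31:9149–9155, 1998.

Haagerup, U. An example of a non nuclear C\*-algebra, which has the metric approximation property. *Invent. Math.*, 50:279–293, 1979.

Hryniv, O. and Velenik, Y. Universality of critical behaviour in a class of recurrent random walks. *Probab. Theory Related Fields*, 130:222–258, 2004.

Kuszmaul, W. Dynamic time warping in strongly subquadratic time: algorithms for the low-distance regime and approximate evaluation. In *ICALP*, 2019.

Lowerre, B. *The HARPY Speech Recognition System*. PhD thesis, Carnegie Mellon University, 1976.

Marteau, P.-F. and Gibet, S. On recursive edit distance kernels with application to time series classification. *IEEE Trans. Neural Netw. Learn. Syst.*, 26(6), 2015.

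Riesz, M. Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome. *Jahresber. Deutsch. Math.-Verein.*, 23:354–368, 1914.

Ukkonen, E. Algorithms for approximate string matching. *Information and Control*, 64:100–118, 1985.

Wu, L., Yen, I.E.-H., Yi, J., Xu, F., Lei, Q., and Witbrock, M. Random warping series: a random features method for time-series embedding. In *AISTATS*, 2018.
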